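# Change-point detection in Gaussian panel data: local optimality via stratified CUSUM statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a given change-point in the mean of a given panel can be located, when other series may change at dates arbitrarily close to it. The noise is Gaussian and independent over time. We consider a neighbourhood of the change-point such that each series changing in it has no second change in a neighbourhood five times as wide. From the sizes and distances of all these changes we compute an explicit quantity $J$. Given bounds on the noise variances and on the spectral norm of the cross-sectional correlation matrix, one algorithm returns intervals that all contain change-points. It locates the change-point to within order $J^{-1}\log(T/\alpha)$ whenever this is small relative to the spacing and the neighbourhood. Here $T$ is the length of the panel, $\alpha$ is the error probability, and $J$ is evaluated at the signal divided by a constant. For independent unit-variance noise we prove a corresponding lower bound for every such configuration. It applies to procedures that know the configuration up to the labels of the series and a factor of 8 in each jump size. For $\alpha\le1/T$, the algorithm matches all such procedures once the signal is multiplied by an absolute constant. Some tolerance in the jump sizes is shown to be unavoidable.

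## 1 Introduction

The series in a large panel seldom change all at once. An event reaches some of them at one date and others a little later, and the sizes of the responses differ. The panel may therefore have very frequent change-points even though each series has few. We study the model
$$x_{j,t}=f_{j,t}+\varepsilon_{j,t},\qquad t=1,\dots,T;\ j=1,\dots,n. \tag{1.1}$$
A date $t$ is a change-point of series $j$ if $f_{j,t}\ne f_{j,t+1}$. It is a change-point of the panel if this holds for some $j$.

Cho (2016) contrasted two approaches to (1.1). Segmenting each series separately wastes the information in shared dates. Aggregating CUSUM statistics across the panel uses this information, but one must decide which series to include and with what weights. The double CUSUM statistic of that paper makes the decision from the data, in an attempt to imitate the projection onto the true jump vector. How best to weight the series was left open.

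We ask how much of the power of that projection can be recovered *in the panel at hand*, rather than in the worst panel of a large class.

### 1.1 Literature review

The comparison with the oracle projection is due to Aston and Kirch (2018). Cho (2016) treated serially dependent noise, with change-points at least of order $T^\beta$ apart for some $\beta>6/7$. Wang and Samworth (2018) estimated a sparse projection and used sample splitting in its analysis. Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) found minimax rates for detecting a single change.

The closest result for multiple changes is that of Pilliat, Carpentier and Verzelen (2023). Let a change-point have jump vector $\delta$ with $m$ non-zero entries, and lie at distance $\Delta$ from the nearest other change-point. Under independent standard Gaussian noise they detect it if
$$\Delta\|\delta\|^2\ge C\Big\{m\log\Big(1+\frac{\sqrt{n\ell_\Delta}}m\Big)+\ell_\Delta\Big\},\qquad \text{where }\ell_h=\log\frac T{h\alpha}. \tag{1.2}$$
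They show that (1.2) cannot be improved in the worst case. Li et al. (2026) treat multiscale $\ell^2$ aggregation under dependence, also with conditions based on $\Delta$. Bastian et al. (2026) allow asynchronous changes and aggregate by the maximum over series.

For a single sparse change, Reale, Price and Robertson (2026) obtain sharp worst-case dating bounds. Their lower bounds measure how well the observations outside a disputed interval identify the affected series, which links dating to sparse classification (Ingster, Pouet and Tsybakov, 2009). We share this point of view. In our setting the affected series must also be told apart from series that change at nearby dates.

### 1.2 Outline of the paper

We give upper and lower bounds for each local configuration of changes separately, in the spirit of the instance-optimal testing of Valiant and Valiant (2017). Spacings, sparsity and $\|\delta\|$ turn out not to determine the difficulty of a change-point. What matters is the number of series that resemble the affected ones in both date and jump size. In staggered panels, the resulting condition can be weaker than (1.2) by a power of $T$.

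Section 2 introduces the statistic. Section 3 defines $J$ and states the main results with their assumptions. Section 4 gives consequences and examines the benchmark. Section 5 concludes, and Section 6 contains the proofs.

## 2 Stratified CUSUM statistic

A *window* is a triple $(b,h,L)$ in which $h,L\in\{1,2,4,\dots\}$, $5h\le L$, and $b$ is a multiple of $h$ with $4L\le b\le T-4L$. It is used to test for a change-point in $I(b,h)=\{b-h+1,\dots,b+h-1\}$. Define the inner CUSUM and the outer contrasts
$$Z_j=\frac1{\sqrt{2h}}\Big(\sum_{t=b+1}^{b+h}x_{j,t}-\sum_{t=b-h+1}^{b}x_{j,t}\Big),\qquad Y_j(r)=\frac1r\Big(\sum_{t=b+r+1}^{b+2r}x_{j,t}-\sum_{t=b-2r+1}^{b-r}x_{j,t}\Big),$$
for the *scales* $r\in\{2h,4h,\dots,2L\}$. These use disjoint sets of dates.

Write $Y_j=Y_j(2L)$, $s_j=\operatorname{sign}(Y_j)$ and $u_k=2^k/\sqrt L$ for $k\in\mathbb Z$. For $l\ge1$, the $l$-th *stratum* is
$$S_l=\big\{j:\ u_{l-1}<|Y_j|\le u_l,\ \text{ and } s_jY_j(r)\ge u_l/8\text{ at every scale with } ru_l^2\ge64^2\big\}.$$
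The first condition sorts the series by the size of their jump. The second discards those whose jump visibly lies away from $b$.

For $K\ge1$, let $V_K\subset\mathbb R^n$ be spanned by the $K+1$ vectors
$$\big(Y_j\,\mathbb I(|Y_j|\le u_K)\big)_{j\le n}\qquad\text{and}\qquad\big(s_j\,\mathbb I(j\in S_l)\big)_{j\le n},\quad l=1,\dots,K.$$
The *stratified CUSUM statistic* is $\mathcal T_K=\|P_KZ\|$, where $P_K$ is the orthogonal projection onto $V_K$.

**Remark 2.1.** Like the double CUSUM statistic, $\mathcal T_K$ is a CUSUM of a data-driven projection. Here the signs and the grouping come from outside the tested interval. This makes them independent of the noise in $Z$. It also lets them use observations far beyond the neighbouring change-points of the panel.

## 3 Local optimality of the stratified CUSUM statistic

Throughout, $\alpha\in(0,1/4]$. The upper bound uses (A1), and the lower bound uses its special case (A2).

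- **(A1)** The vectors $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $0<\Sigma_{jj}\le1$. The eigenvalues of the correlation matrix are at most a known constant $p\ge1$.
- **(A2)** (A1) holds with $\Sigma=I$ and $p=1$.

No relation between $n$ and $T$ is assumed.

### 3.1 The information at a change-point

Fix a change-point $\eta$ of the panel. Put $\delta_j=f_{j,\eta+1}-f_{j,\eta}$ and $\Pi=\{j:\delta_j\neq0\}$. Let $\Delta$ be the distance from $\eta$ to the nearest other change-point or to $\{0,T\}$.

We call $L\in\{1,2,4,\dots\}$ an *admissible radius* at $\eta$ if both of the following hold:

- $5L\le\eta\wedge(T-\eta)$;
- each series with a change-point within distance $L$ of $\eta$ has no second change-point at distance less than $5L$ from $\eta$.

Every power of two up to $\Delta/5$ is admissible, but $L$ may be far larger than $\Delta$.

If series $i$ changes within distance $L$ of $\eta$, let $a_i$ be the modulus of its jump and $d_i$ the distance of its date from $\eta$. Otherwise put $(a_i,d_i)=(0,L)$. The list $(a_i,d_i)_{i\le n}$ is the *configuration* at $\eta$.

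Divide $\Pi$ into $\Pi_0=\{j\in\Pi:a_j\le u_0\}$ and $\Pi_k=\{j\in\Pi:u_{k-1}<a_j\le u_k\}$, $k\ge1$. Put $m_k=|\Pi_k|$, $A=\sum_{j\in\Pi_0}a_j^2$ and
$$n_0=\sum_{i=1}^ne^{-La_i^2},\qquad n_k=m_k+\sum_{\substack{i\notin\Pi\\u_k/8<a_i\le4u_k}}e^{-u_k^2d_i}+e^{-4^k}n_0\quad(k\ge1). \tag{3.1}$$
The *information* at $\eta$ is
$$J(a)=\frac{LA^2}{n_0}+\sum_{k\ge1}\frac{m_k^2u_k^2}{n_k}. \tag{3.2}$$
We write $J(ca)$ for the same quantity computed from the sizes $ca_i$, with the distances and the radius unchanged.

Formula (3.2) has a simple reading. The oracle projection collects about $m_ku_k^2$ from $\Pi_k$. The number $n_k$ counts the series that look like members of $\Pi_k$, and only the fraction $m_k/n_k$ of that amount can be recovered. The first term covers jumps so small that even their signs are uncertain.

### 3.2 Multiple change-point detection

**The stratified CUSUM algorithm**

- **Step 1.** Mark $I(b,h)$ if, for some window $(b,h,L)$ and some $K\ge1$,
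$$\mathcal T_K>\pi_{h,K}:=4\sqrt{p(\ell_h+K)}.$$
- **Step 2.** Go through the marked intervals in increasing order of $h$. Return each one that is disjoint from those already returned.

Step 2 is a version of the bottom-up rule of Pilliat et al. (2023). There are $O(T\log T)$ windows, and $V_K$ stops changing once $u_K\ge\max_j|Y_j|$.

A procedure returning intervals has *level* $\alpha$ if, for every $f$, with probability at least $1-\alpha$ each of its intervals contains a change-point. This is the guarantee studied by Fryzlewicz (2024). It *isolates* $\eta$ in an interval if it returns that interval and $\eta$ is the only change-point in it.

**Theorem 3.1.** *Assume (A1) and let $c_0\in(0,1]$. There is a power of two $C$, depending only on $p$ and $c_0$, such that for every $f$ the following hold together with probability at least $1-\alpha$.*

*(a) Every returned interval contains a change-point.*

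*(b) Let $\eta$ be any change-point for which an admissible radius $L$ and some $h\in\{1,2,4,\dots\}$ satisfy*
$$5h\le\Delta\wedge L\qquad\text{and}\qquad h\,J(a/C)\ge c_0\ell_h. \tag{3.3}$$
*Then $\eta$ is isolated in an interval of at most $2h-1$ points.*

If every change-point satisfies (3.3), the number of returned intervals therefore equals the number of change-points.

**Remark 3.1 (Adjacent change-points).** Under (A2), a standard interpolation removes the implicit restriction $\Delta\wedge L\ge5$. Replace each $x_{j,t}$ by the 64 values $(x_{j,t}+z_i-\bar z)/8$, where $z_1,\dots,z_{64}$ are fresh i.i.d. $\mathcal N(0,64)$ variables. The new panel satisfies (A2). Dates, distances and radii are multiplied by 64, jumps are divided by 8, and $J$ is divided by 64. The *refined algorithm* runs on this panel and reports $\{t:64t\in I\}$ for each returned $I$.

### 3.3 Lower bound

A configuration is *similar* to $(a_i,d_i)_{i\le n}$ if it has the same radius and arises by relabelling the series and multiplying each $a_i$ by its own factor in $[1/8,8]$. Let $\mathcal F$ be the set of mean matrices with such a configuration at $\eta$.

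A configuration does not record the signs of the jumps, the side of $\eta$ on which a change lies, the baselines, or changes beyond the radius. These are free in $\mathcal F$, subject to $L$ being admissible. The procedures below may be designed with knowledge of $\mathcal F$.

**Theorem 3.2.** *Assume (A2). Let $\eta$ be a change-point of any $f$, let $L$ be admissible at $\eta$, and let $h\le\Delta\wedge L$ be a positive integer.*

*(a) Suppose that a procedure of level $\alpha$ returns an interval of at most $h$ points containing $\eta$, with probability at least $1-\alpha$, for every mean in $\mathcal F$. Then*
$$h\,J(64a)\ge\log\frac1{4\alpha}.$$

*(b) The same inequality holds if some point estimator misses the date by less than $h/2$, with probability at least $1-\alpha$, both for every mean in $\mathcal F$ and after the changes at $\eta$ are moved to $\eta-h$.*

*(c) Suppose that, in every panel, the procedure in (a) succeeds with probability at least $1-\alpha$ simultaneously at all change-points with a similar configuration. Then*
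$$h\,J(64a)\ge\log\frac{\lfloor T/(10L)\rfloor}{16\alpha}.$$

Together the two theorems give the main result.

**Theorem 3.3.** *There is an absolute constant $C'$ with the following property. Assume (A2) and $\alpha\le1/T$, and let $f,\eta,L,h$ be as in Theorem 3.2. Suppose that some procedure satisfies the hypothesis of Theorem 3.2(a) or (b). Then, on data with mean $C'f$, the refined algorithm isolates $\eta$ in an interval of at most $h$ points with probability at least $1-\alpha$.*

The algorithm is given none of $\eta$, $L$, $h$ or the configuration.

## 4 Consequences and choice of benchmark

### 4.1 Comparison with the worst-case condition

**Corollary 4.1.** *Assume (A2). For a sufficiently large absolute constant $C$, each of the following holds for the refined algorithm with probability at least $1-\alpha$.*

*(a) It isolates every change-point satisfying (1.2).*

*(b) Suppose that each series changes exactly once, by $\pm a$. Suppose also that the dates lie in $[T/4,3T/4]$, are at least $\Delta$ apart with $\Delta\le T/40$, and are each shared by $m$ series. If*
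$$ma^2\Delta\ge C\big(\sqrt{m\ell_\Delta}+\ell_\Delta\big), \tag{4.1}$$
*then it isolates every change-point and returns no other interval.*

The dimension $n$ is absent from (4.1). Up to constants, (4.1) is what (1.2) would require if the $m$ series sharing each date were known in advance.

For example, let every date in $[T/4,3T/4]$ be a change-point of $m=T$ series, and let $\alpha=1/T$. Condition (1.2) requires $a$ to be bounded away from zero. By (4.1), all dates are isolated when $a$ is a large multiple of $(T^{-1}\log T)^{1/4}$.

**Remark 4.1 (The sizes of the other jumps matter).** Let $n=m^2\ge4$. Suppose $m$ series jump by $a$ at $\eta$ and all the others jump by $a'$ at $\eta-\Delta$. Let $L\ge\Delta$ be admissible with $La^2\ge\log n$. Then (3.2) gives
$$J\le4a^2e^{4a^2\Delta}\ \text{ if }a'=a,\qquad J\ge ma^2/2\ \text{ if }a'\ge8a.$$
The two panels have the same dates, the same affected sets and the same jump vector at $\eta$. Yet for $a^2\Delta\le1$ their information differs by a factor of order at least $\sqrt n$.

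### 4.2 The tolerance in the jump sizes cannot be dropped

One might hope to match every procedure that knows $f$ exactly up to the labels of the series. This is impossible, because exact jump sizes can serve as labels.

Let $n=m^2$, let $T\ge4$ be even and put $\eta=T/2$. Divide the series into $m$ groups of $m$, and let $S$ contain one series from each group. In the panel $f^{S,\gamma}$, series $i$ jumps from $0$ to $\gamma(1+i/n)$. It does so at $\eta$ if $i\in S$ and at $\eta-1$ otherwise.

**Proposition 4.1.** *Assume (A2). Put $\gamma_0^2=16m^{-1}\log(2/\alpha)$ and suppose that $T\ge64n^2\gamma_0^{-2}\log(4n/\alpha)$.*

*(a) For each $S$, some procedure of level $\alpha$ that is invariant under relabelling returns $\{\eta\}$ with probability at least $1-\alpha$ under $f^{S,\gamma_0}$.*

*(b) For each procedure of level $\alpha$ and each $\gamma\le1/10$, there is an $S$ such that it returns $\{\eta\}$ with probability at most $3/8$ under $f^{S,\gamma}$.*

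Against that benchmark, any single procedure thus loses a factor of order $n^{1/4}/\sqrt{\log(2/\alpha)}$ in the signal.

## 5 Conclusions

For Gaussian panels, (3.2) measures how much of the power of the oracle projection is available at a given change-point. The stratified CUSUM statistic attains this amount up to a constant factor in the signal. Several matters remain open.

- Serial dependence and strong common factors, both allowed by Cho (2016), are not covered.
- The radius $L$ is common to all series, so one series with two close changes can force it to be small.
- For fixed $\alpha$, the logarithms in Theorems 3.1 and 3.2(c) differ by about $\log(L/h)$.
- The constants in the proofs are large, and we make no claim about performance in small samples.

## 6 Proofs

### 6.1 Preliminary results

We use three published inequalities.

- **(F1)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $G_1,\dots,G_n$ be jointly Gaussian centred vectors whose joint covariance matrix is at most $p$ times its block diagonal. Then $\mathbb E\prod_ig_i(G_i)\le\prod_i\{\mathbb Eg_i(G_i)^p\}^{1/p}$ for measurable $g_i\ge0$.
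- **(F2)** (Gross, 1975.) If $P$ has a smooth positive density $\Lambda$ with respect to $Q=\mathcal N(0,I)$, then $\mathrm{KL}(P,Q)\le\frac12\mathbb E_P\|\nabla\log\Lambda\|^2$.
- **(F3)** (Bretagnolle and Huber, 1979.) The two error probabilities of any test between $P$ and $Q$ have average at least $\frac14e^{-\mathrm{KL}(P,Q)}$.

**Lemma 6.1.** *Assume (A1). Let $X_i$ be a bounded function of series $i$, and let $\lambda,\ell>0$. With probability at least $1-e^{-2\ell}$,*
$$\sum_iX_i\le\lambda^{-1}\sum_i\log\mathbb Ee^{\lambda X_i}+2p\ell/\lambda.$$

*Proof.* The rows of the noise satisfy the hypothesis of (F1). Apply it with $g_i=e^{\lambda X_i/p}$ and use Markov's inequality. $\square$

**Lemma 6.2.** *Assume (A1). With probability at least $1-\alpha/2$, we have $\|P_K(Z-\mathbb EZ)\|\le\pi_{h,K}$ for all windows and all $K$.*

*Proof.* The vector $Z-\mathbb EZ$ is $\mathcal N(0,\Sigma)$ with $\Sigma\preceq pI$, and it is independent of $V_K$. Since $\dim V_K\le K+1$,
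$$\mathbb E\exp\{\|P_K(Z-\mathbb EZ)\|^2/(4p)\}\le2^{(K+1)/2}.$$
Each inequality therefore fails with probability at most $2^{(K+1)/2}e^{-4K}(h\alpha/T)^4$. For each $h$ there are at most $(T/h)^2$ pairs $(b,L)$. Summing over $K$, $(b,L)$ and $h$ gives less than $\alpha/2$. $\square$

### 6.2 Proof of Theorem 3.1

The main step is to show that $V_K$ contains a good direction.

**Lemma 6.3.** *Let $C$ be a sufficiently large power of two, depending only on $p$ and $c_0$. Suppose (3.3) holds, and let $b$ be a multiple of $h$ nearest to $\eta$. With probability at least $1-3e^{-2\ell_h}$, the window $(b,h,L)$ has a $K$ and a $w\in V_K$ such that*
$$h\langle w,\delta\rangle^2>512\,p(\ell_h+K)\|w\|^2. \tag{6.1}$$

*Proof.* Write $C=2^\kappa$ and $\ell=\ell_h\ge2$. Rename $a/C$ as $a$, so that the true jumps have moduli $Ca_i$. The sets $\Pi_k$ and the numbers $m_k$, $n_k$, $A$, $J$ refer to the renamed $a$. Constants $c_1,c_2,\dots$ may depend on $p$ and $c_0$, but not on $C$. Put
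$$B=\frac{c_0\ell}{2h}\le\frac J2,\qquad\lambda=c_1h,\qquad c_1=\frac{256p}{c_0}.$$
The last term in Lemma 6.1 is then $B/64$.

Let $\xi_i(r)=Y_i(r)-\mathbb EY_i(r)$ and $\xi_i=\xi_i(2L)$. For fixed $i$, the $\xi_i(r)$ are independent Gaussian variables with variances at most $2/r$. Admissibility gives $|\mathbb EY_i|=Ca_i$ whenever $a_i>0$. For $j\in\Pi$ it gives $\mathbb EY_j(r)=\delta_j$ at every scale. By symmetry we take $\delta_j>0$ in all calculations for a single series $j\in\Pi$.

For $j\in\Pi$, consider any sub-vector of $(Y_j(r))_r$ that includes $Y_j$, and let $\varphi$ be its density. At a point $y$ with positive coordinates,
$$\varphi(y)/\varphi(-y)\ge\exp(2L\delta_jy_{2L}). \tag{6.2}$$
We combine this with two elementary implications, valid for $p_\pm,z\ge0$:
$$p_+\ge e^zp_-\ \Longrightarrow\ p_+e^{-z}+p_-e^z\le p_++p_-, \tag{6.3}$$
$$p_+\ge2e^zp_-\ \Longrightarrow\ p_+e^{-z/2}+p_-e^z\le p_++p_-. \tag{6.4}$$

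At least one of the two terms in (3.2) is at least $B$.

**Case 1: $LA^2/n_0\ge B$.** Take $K=\kappa+2$, so that $u_K=4C/\sqrt L$. Put
$$Y_i'=Y_i\,\mathbb I(|Y_i|\le u_K),\qquad\theta=B/A,\qquad w_i=\theta Y_i'/C.$$
Since $LA\le m_0\le en_0$, we have $\theta\le LA/n_0<3$. Also $\theta^2n_0/L\le B$. For $j\in\Pi$ let $X_j=-\delta_jw_j/C$.

If $j\in\Pi_0$, then $\delta_j\le u_K/4$, and hence $|Y_j'-\delta_j|\le|\xi_j|$. Pair the values $y$ and $-y$ of $Y_j$ and use $1-e^{-z}\le z$. With $G\sim\mathcal N(0,1)$, this gives
$$\mathbb E[Y_j;|Y_j|>u_K]\le\frac{2\delta_j}{\operatorname{var}(\xi_j)}\,\mathbb E[Y_j^2;Y_j>u_K]\le4\delta_j\,\mathbb E[G^2;G>3C]\le\delta_j/2.$$
Thus $\mathbb EY_j'\ge\delta_j/2$, and $Y_j'-\mathbb EY_j'$ is sub-Gaussian with variance proxy an absolute multiple of $1/L$. As $\lambda\theta/L\le3c_1$, for large $C$ we obtain
$$\log\mathbb Ee^{\lambda X_j}\le-\frac{\lambda\theta a_j^2}2+\frac{c_2\lambda^2\theta^2a_j^2}{C^2L}\le-\frac{\lambda\theta a_j^2}4.$$

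If $j\in\Pi\setminus\Pi_0$, apply (6.2) and (6.3) to each pair $\pm y$ with $0<y\le u_K$. This is allowed because $\lambda\theta/C^2\le2L$, and it gives $\mathbb Ee^{\lambda X_j}\le1$. Lemma 6.1 now yields $\langle w,\delta\rangle/C\ge B/4-B/64\ge B/8$.

Next, $w_i^2\le16\theta^2L^{-1}\mathbb I(|Y_i|\le u_K)$, so $\lambda w_i^2\le144c_1$. Moreover,
$$\mathbb P(|Y_i|\le u_K)\le e^{64}e^{-La_i^2}.$$
This is trivial if $La_i^2\le64$, and otherwise the event forces $|\xi_i|\ge Ca_i/2$. Hence $\log\mathbb Ee^{\lambda w_i^2}\le c_3\lambda\theta^2L^{-1}e^{-La_i^2}$, and Lemma 6.1 gives $\|w\|^2\le(c_3+1)B$.

It follows that $h\langle w,\delta\rangle^2/\|w\|^2\ge C^2\ell/c_4$. Since $K=2+\log_2C$, (6.1) holds for large $C$.

**Case 2: $J_+:=\sum_{k\ge1}m_k^2u_k^2/n_k\ge B$.** We consider only indices $k\ge1$ with $m_k\ge1$. Put $v_k=(B/J_+)m_ku_k/n_k$. Then
$$v_k\le u_k,\qquad\sum_km_ku_kv_k=B,\qquad\sum_kv_k^2n_k\le B.$$

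*Choice of $w$ and $K$.* Let $\Gamma_0=\{k:u_k^2\le B\}$ and $\Gamma_q=\{k:4^{q-1}B<u_k^2\le4^qB\}$ for $q\ge1$. Choose $q\ge0$ with $\sum_{\Gamma_q}m_ku_kv_k\ge2^{-q-1}B$. From now on $k$ ranges over $\Gamma_q$. Put $\tilde v_k=u_k\wedge4^qv_k$ and $\tilde B=\sum_km_ku_k\tilde v_k$. Then
$$\tilde B\ge2^{q-1}B,\qquad\tilde v_k^2\le v_k^2e^{\lambda u_k^2}. \tag{6.5}$$
For the first bound, either $\tilde v_k=4^qv_k$ for all $k$, or $q\ge1$ and some term of $\tilde B$ is at least $u_k^2>4^{q-1}B$. For the second, if $q\ge1$ then $\lambda u_k^2\ge4^q\ge\log16^q$.

Take $K=\kappa+1+\max\Gamma_q$. Since $2^k\le2^q\sqrt{BL}\le2^q\sqrt{\ell T/h}$, we have $k\le q+2\ell$. Therefore
$$\ell+K\le(\kappa+4)2^q\ell\le4(\kappa+4)h\tilde B/c_0. \tag{6.6}$$
Let $H_k=S_{k+\kappa-1}\cup S_{k+\kappa}\cup S_{k+\kappa+1}$ and define $w\in V_K$ by
$$w_i=s_i\sum_k\tilde v_k\,\mathbb I(i\in H_k).$$
Each $i$ lies in at most three sets $H_k$, and $i\in H_k$ implies $Cu_k/4<|Y_i|\le2Cu_k$.

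For $j\in\Pi$ let $\Omega_j=\{|\xi_j|>|\delta_j|/2\}$. For $i\notin\Pi$ let $\Omega_i$ be the whole sample space. Off $\Omega_j$, the sign $s_j$ is that of $\delta_j$, and $j\in H_k$ implies $u_k<6a_j$. Thus $|w_j|\le12a_j$ there, and
$$\|w\|^2\le12D+\sum_iw_i^2\,\mathbb I(\Omega_i),\qquad\text{where } D=\sum_{j\in\Pi}a_j|w_j|\,\mathbb I(\Omega_j^c). \tag{6.7}$$
We now apply Lemma 6.1 three times.

*Step 1: series selected by mistake.* Put $\rho_{ik}=u_k^2d_i$ if $i\notin\Pi$ and $u_k/8<a_i\le4u_k$. Otherwise put $\rho_{ik}=L(u_k^2+a_i^2)$. Then $\rho_{ik}\ge hu_k^2$ and $\sum_ie^{-\rho_{ik}}\le n_k$. With $E_{ik}=\{i\in H_k\}\cap\Omega_i$, we claim that
$$\mathbb P(E_{ik})\le e^{16}\exp(-C^2\rho_{ik}/5120). \tag{6.8}$$

Suppose first that $i\notin\Pi$, and that either $u_k/8<a_i\le4u_k$ or $a_i=0$. In both situations $\rho_{ik}=u_k^2d_i$ and $d_i\ge5h$. Let $r$ be the largest power of two not exceeding $2d_i/5$. It is a scale, $r>d_i/5$, and $\mathbb EY_i(r)=0$ because $2r+h/2\le d_i$. Put $\tau=Cu_k/16$. If $r\tau^2\ge64$, membership of $H_k$ forces $|\xi_i(r)|\ge\tau$, which has probability at most $2e^{-r\tau^2/4}$. If $r\tau^2<64$, then $1\le e^{16}e^{-r\tau^2/4}$. Either way (6.8) follows.

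In the remaining situations, $E_{ik}$ implies the following.

- If $i\notin\Pi$ and $0<a_i\le u_k/8$, then $|\xi_i|\ge Cu_k/8$.
- If $i\notin\Pi$ and $a_i>4u_k$, then $|\xi_i|\ge Ca_i/2$.
- If $i\in\Pi$, then $|\xi_i|>Ca_i/2$ and $3|\xi_i|>|Y_i|>Cu_k/4$.

In each of them $|\xi_i|\ge C(u_k\vee a_i)/12$, which has probability at most $2e^{-C^2\rho_{ik}/576}$. This proves (6.8).

Let $X_i=w_i^2\mathbb I(\Omega_i)\le9\max_k\tilde v_k^2\mathbb I(E_{ik})$. By (6.5) and (6.8), for large $C$,
$$\mathbb Ee^{\lambda X_i}-1\le9\lambda\sum_kv_k^2e^{10\lambda u_k^2}\,\mathbb P(E_{ik})\le9e^{16}\lambda\sum_kv_k^2e^{-\rho_{ik}}.$$
Lemma 6.1 gives
$$\sum_iw_i^2\,\mathbb I(\Omega_i)\le10e^{16}B\le20e^{16}\tilde B. \tag{6.9}$$

*Step 2: wrong signs.* For $j\in\Pi$ let $X_j=\frac12a_j|w_j|\mathbb I(\Omega_j^c)-\delta_jw_j/C$. Fix a stratum $S_l$ on which $w$ is non-zero. On it, $|w_j|$ equals a constant $W\le8u_{l-1}/C$. Put $z=\lambda a_jW$ and $p_\pm=\mathbb P(j\in S_l,\ s_j=\pm1)$.

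The event defining $p_+$ constrains only $Y_j$ and the screened scales, and makes all of them positive. By (6.2),
$$p_+\ge e^{z'}p_-,\qquad z'=2LCa_ju_{l-1},$$
and $z'\ge2z$ for large $C$.

If $a_j\le u_1/6$, then $w_j\ne0$ forces $\Omega_j$. So $\lambda X_j=\mp z$ when $s_j=\pm1$, and (6.3) applies.

If $a_j>u_1/6$, then $z'\ge C^2/3$ because $u_{l-1}\ge Cu_1/4$. Hence $e^{z'}\ge2e^z$. Now $\lambda X_j\le-z/2$ when $s_j=1$ and $\lambda X_j=z$ when $s_j=-1$, so (6.4) applies.

Summing over the strata gives $\mathbb Ee^{\lambda X_j}\le1$. Lemma 6.1 yields
$$\langle w,\delta\rangle/C\ge D/2-B/64. \tag{6.10}$$

*Step 3: affected series are retained.* For $j\in\Pi_k$, let $G_j$ be the event that $|\xi_j(r)|\le|\delta_j|/2$ at all scales with $r\delta_j^2\ge256$. These scales include $2L$.

On $G_j$ we have $u_{l-1}<|Y_j|\le u_l$ for some $l$ with $|l-k-\kappa|\le1$. Since $u_l<4|\delta_j|$, the screening condition of $S_l$ also holds. Thus $G_j$ implies $\Omega_j^c$ and $j\in H_k$, so that $a_j|w_j|\ge u_k\tilde v_k/2$.

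Summing $2e^{-r\delta_j^2/16}$ over the relevant scales, all of which are at least $2h$, gives
$$\mathbb P(G_j^c)\le4e^{-8}e^{-h\delta_j^2/16}\le\tfrac14e^{-\lambda u_k^2}$$
for large $C$. Hence $X_j=u_k\tilde v_k\mathbb I(G_j^c)$ satisfies $\mathbb Ee^{\lambda X_j}-1\le\lambda u_k\tilde v_k/4$. Lemma 6.1 gives $\sum_jX_j\le\tilde B/4+B/64\le\tilde B/2$, and therefore
$$D\ge\tilde B/4. \tag{6.11}$$

By (6.7) and (6.9)–(6.11), $\langle w,\delta\rangle\ge CD/4$ and $\|w\|^2\le(12+80e^{16})D$. Hence $\langle w,\delta\rangle^2/\|w\|^2\ge C^2\tilde B/c_5$. In view of (6.6), this gives (6.1) once $C^2/(4+\log_2C)$ is large enough. $\square$

We now prove the theorem. For each change-point satisfying (3.3), take the smallest possible $h$ and a corresponding $L$. Lemma 6.3 fails with probability at most $3(h\alpha/T)^2\le h\alpha/(2T)$. These values of $h$ sum to at most $T$. So with probability at least $1-\alpha$, the event of Lemma 6.2 and all the events of Lemma 6.3 occur together. We work on this event.

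If $I(b,h)$ contains no change-point, then $\mathbb EZ=0$ and the interval is not marked. This proves (a).

For the window of Lemma 6.3, $\eta\in I(b,h)$ and $\mathbb EZ=\delta(h-|b-\eta|)/\sqrt{2h}$. By (6.1),
$$\|P_K\mathbb EZ\|^2\ge\frac{h\langle w,\delta\rangle^2}{8\|w\|^2}>4\pi_{h,K}^2,$$
so $I(b,h)$ is marked. Step 2 of the algorithm returns either $I(b,h)$ or an interval that meets it and is no longer. The returned interval lies within distance $7h/2<\Delta$ of $\eta$. By (a) it contains a change-point, which can only be $\eta$. This proves (b). $\square$

### 6.3 Proof of Theorem 3.2

Rename $64a$ as $a$, and let $\Pi_k$, $m_k$, $n_k$, $A$, $J$ refer to the renamed sizes. We construct a prior on $\mathcal F$ under which the dates $\eta$ and $\eta-h$ are hard to distinguish.

*Step 1: rounding the sizes.* Put $y_j=a_j$ on $\Pi_0$, $y_j=u_k$ on $\Pi_k$ for $k\ge1$, and $y_i=0$ when $a_i=0$. For each $l\in\mathbb Z$, list the series $i\notin\Pi$ with $u_{l-1}<a_i\le u_l$ in increasing order of $d_i$. Give them the values $y_i=u_{l-2},\dots,u_{l+2}$ cyclically. Then $a_i/4\le y_i\le8a_i$ for all $i$.

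In a non-increasing sequence in $[0,1]$, each residue class modulo 5 carries at least one fifth of the total, less one. The sum over $i\notin\Pi$ in (3.1) runs over the five lists with $|l-k|\le2$. It is therefore at most $25+5\sum_{i\notin\Pi:\,y_i=u_k}e^{-u_k^2d_i}$. For $k\ge1$ with $m_k\ge1$, it follows that
$$\sum_{i:\,y_i=u_k}e^{-u_k^2d_i}+e^{-4^k}n_0\ge n_k/26. \tag{6.12}$$

*Step 2: the prior.* Define $\theta_i\in\mathbb R^T$ by
$$\theta_{i,t}=\frac{y_i}{64}\,\mathbb I(\eta-5L<t\le\eta-d_i).$$
Give these vectors independent uniform signs, and assign them to the rows by a uniform permutation. Every resulting mean lies in $\mathcal F$. Let $P_1$ be the law of the data. Let $P_0$ be the law after the changes at $\eta$ are moved to $\eta-h$.

The data outside $(\eta-h,\eta]$ have the same law under $P_0$ and $P_1$. Inside this interval the mean is zero under $P_0$. Under $P_1$ it is a random vector $\beta\in\mathbb R^n$, constant in time, which holds the signed jumps of the affected rows.

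Condition on the outside data. Then $Z=h^{-1/2}\sum_{\eta-h<t\le\eta}x_t$ is sufficient, and it is $\mathcal N(0,I)$ under $P_0$. Its likelihood ratio $\Lambda$ is the conditional mean of $\exp(\sqrt h\langle\beta,z\rangle-h\|\beta\|^2/2)$. Hence $\nabla\log\Lambda(Z)=\sqrt h\,\mathbb E_1[\beta\mid x]$, and (F2) gives
$$\mathrm{KL}(P_1,P_0)\le\frac h2M,\qquad M=\mathbb E_1\big\|\mathbb E_1[\beta\mid x]\big\|^2. \tag{6.13}$$

*Step 3: proof that $M\le J$.* Let $\psi_{i,\pm}$ be the $P_1$-density of the data given that row 1 has mean $\pm\theta_i$ and carries index $i$. Put $\psi_i=(\psi_{i,+}+\psi_{i,-})/2$ and $g_i=(\psi_{i,+}-\psi_{i,-})/2$. By exchangeability of the rows and Bayes' formula,
$$M=\int\frac{(\sum_{k\ge0}U_k)^2}{\sum_i\psi_i},\qquad U_k=\sum_{j\in\Pi_k}\frac{y_j}{64}g_j.$$

Let $\omega_{ik}=2^{-k-1}+\mathbb I(k\ge1,\ y_i=u_k)$, so that $\sum_{k\ge0}\omega_{ik}\le2$. Write $\|g\|_k^2=\int g^2/\sum_i\omega_{ik}\psi_i$. The Cauchy–Schwarz and triangle inequalities give
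$$M\le2\sum_{k\ge0}\|U_k\|_k^2,\qquad\|U_k\|_k\le\sum_{j\in\Pi_k}\frac{y_j}{64}\|g_j\|_k. \tag{6.14}$$

If $\int g^2/\psi_i\le\chi_i$ for every $i$, then
$$\|g\|_k^2\le\Big(\sum_i\omega_{ik}/\chi_i\Big)^{-1}. \tag{6.15}$$
To see this, multiply the inequality $(\sum_i\omega_{ik}/\chi_i)^2/\sum_i\omega_{ik}\psi_i\le\sum_i\omega_{ik}/(\chi_i^2\psi_i)$ by $g^2$ and integrate.

It remains to find suitable $\chi_i$. For $i\ne j$, pair each arrangement having $j$ in row 1 with the arrangement obtained by swapping $i$ and $j$, leaving the signs attached to the rows. Paired means differ in at most two rows. The map $(g,\psi)\mapsto g^2/\psi$ is jointly convex. Also, the densities $\phi_\mu$ of $\mathcal N(\mu,I)$ satisfy $\int\phi_\mu\phi_{\mu'}/\phi_\nu=e^{\langle\mu-\nu,\mu'-\nu\rangle}$. Consequently
$$\int\frac{g_j^2}{\psi_i}\le\int\frac{\psi_j^2}{\psi_i}\le e^{2\|\theta_i-\theta_j\|^2}, \tag{6.16}$$
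$$\int\frac{g_j^2}{\psi_i}\le2\int\frac{g_j^2}{\psi_{i,+}}\le\frac12e^{\|\theta_i-\theta_j\|^2}\int\frac{(\phi_{\theta_j}-\phi_{-\theta_j})^2}{\phi_{\theta_i}}. \tag{6.17}$$
Both bounds also hold for $i=j$, with no swap. Put $\nu_i=\|\theta_i\|^2\le5Ly_i^2/64^2$. Then $4\nu_i\le La_i^2$, and $\|\theta_i-\theta_j\|^2\le\nu_i+\nu_j$ because the entries are non-negative.

Let $j\in\Pi_k$ with $k\ge1$. The exponent in (6.16) is at most $4^k/2+La_i^2$ for every $i$. It is at most $u_k^2d_i$ when $y_i=u_k$. Since $2^{-k-1}e^{-4^k/2}\ge e^{-4^k}$, (6.12) and (6.15) give $\|g_j\|_k^2\le26/n_k$.

Let $j\in\Pi_0$, so that $\nu_j\le5La_j^2/64^2\le5/64^2$. Using $\cosh z\le e^{z^2/2}$, the right side of (6.17) is at most
$$e^{2\nu_i+\nu_j}\big(e^{\nu_j+2\nu_i\nu_j}-e^{-\nu_j}\big)\le2\nu_j(1+\nu_i)e^{2\nu_i+2\nu_j+2\nu_i\nu_j}\le3\nu_je^{4\nu_i}\le La_j^2e^{La_i^2}.$$
By (6.15), $\|g_j\|_0^2\le2La_j^2/n_0$.

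Substituting in (6.14),
$$M\le\frac2{64^2}\Big(\frac{2LA^2}{n_0}+26\sum_{k\ge1}\frac{m_k^2u_k^2}{n_k}\Big)\le J.$$

*Step 4: conclusion.* By (6.13) and (F3), every test between $P_0$ and $P_1$ has average error at least $\frac14e^{-hJ}$.

Under $P_0$ there is no change-point in $(\eta-h,\eta+h)$. In (a), decide for $P_1$ when an interval of at most $h$ points containing $\eta$ is returned. In (b), decide for the nearer of the two dates. Either test has both errors at most $\alpha$, which proves (a) and (b).

For (c), repeat the construction independently in $Q=\lfloor T/(10L)\rfloor$ consecutive blocks of length $10L$. Place the change at the centre of each block, and choose between $P_0$ and $P_1$ by independent fair coins. The blocks are independent, so any rule decides all of them correctly with probability at most $(1-\frac14e^{-hJ})^Q$. The assumed procedure does so with probability at least $1-2\alpha$. Hence $Qe^{-hJ}/4\le-\log(1-2\alpha)\le4\alpha$. $\square$

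### 6.4 Proof of Theorem 3.3

Admissibility gives $T\ge10$, so $\alpha\le1/10$. By Theorem 3.2,
$$hJ(64a)\ge\log\{1/(4\alpha)\}\ge0.39\log(1/\alpha).$$
Let $C$ be the constant of Theorem 3.1 for $p=1$ and $c_0=1/80$, and put $C'=64C$. In the refined panel built from the mean $C'f$, the information appearing in (3.3) is $J(64a)/64$.

Choose a power of two $h'\in(64h/10,64h/5]$. Then $\log\{64T/(h'\alpha)\}\le3\log(1/\alpha)$, while $h'J(64a)/64\ge0.039\log(1/\alpha)$. So (3.3) holds in the refined panel. The resulting interval has fewer than $26h$ points, and hence contains at most $h$ multiples of 64. $\square$

### 6.5 Proofs of Corollary 4.1 and Proposition 4.1

Conditions (1.2) and (4.1) are unchanged by refinement, so we work in the refined panel, where $\Delta\ge64$. By enlarging the constant in the corollary, we may assume that they hold, with any fixed constant, for the jumps divided by the constant of Theorem 3.1. We write $a$ for these reduced sizes and $\ell=\ell_\Delta$.

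*Proof of Corollary 4.1(a).* Take a power of two $L\in(\Delta/10,\Delta/5]$ and $h=L/8$, so that $\ell_h\le4\ell$. It suffices to show $LJ\ge\ell$, for then (3.3) holds with $c_0=1/32$. No series outside $\Pi$ changes within the radius, so $n_k\le m_k+ne^{-4^k}$.

Put $E=L\|a\|^2$, $y=E/m$ and $z=\sqrt{n\ell}/m$. We may assume that $E\ge16\{m\log(1+z)+\ell\}$.

If $LA\ge E/2$, then $E\le2m$. This forces $z\le1$ and so $E\ge8mz$. Thus $LJ\ge E^2/(4n)\ge\ell$.

Otherwise, let $E'$ be the sum of $m_k4^k$ over those $k\ge1$ with $4^k\ge y/4$. Then $E'\ge E/4\ge4\ell$. By the Cauchy–Schwarz inequality and $\sum_{k\ge1}4^ke^{-4^k/2}\le1$,
$$LJ\ge\frac{E'^2}{E'+ne^{-y/8}}.$$
Also $Ee^{y/16}\ge16m(e^{y/16}-1)\ge16\sqrt{n\ell}$. Hence $LJ\ge\frac12\min(4\ell,16\ell)\ge\ell$. $\square$

*Proof of Corollary 4.1(b).* A power of two $L\in(T/40,T/20]$ is admissible at every date, and $n\le40mL/\Delta$. If $La^2\le1$, then $J\ge Lm^2a^4/n\ge ma^4\Delta/40$. Otherwise, for the index $k$ with $\Pi=\Pi_k$,
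$$n_k\le m+2m\sum_{i\ge1}e^{-ia^2\Delta}+ne^{-La^2}\le m\Big(1+\frac{42}{a^2\Delta}\Big).$$
In both cases $\Delta J\ge ma^2\Delta(1\wedge a^2\Delta)/43\ge\ell/43$. For a power of two $h\in(\Delta/10,\Delta/5]$ we have $\ell_h\le2\ell$. So (3.3) holds with $c_0=1/860$. $\square$

*Proof of Proposition 4.1.* (a) Let $Y_i$ be the average of series $i$ over $t\ge\eta+2$ minus its average over $t\le\eta-1$. Put $w_i=\operatorname{sign}(Y_i)$ if $|Y_i|$ is at distance less than $\gamma_0/(2n)$ from $\gamma_0(1+j/n)$ for some $j\in S$. Otherwise put $w_i=0$. Return $\{\eta\}$ if
$$\langle w,x_{\eta+1}-x_\eta\rangle/\sqrt2>z\|w\|,\qquad z=\sqrt{2\log(2/\alpha)}.$$
The rule is invariant under relabelling. It has level $\alpha$ because $w$ is independent of $(x_\eta,x_{\eta+1})$.

Each $Y_i$ has variance at most $8/T$. Under $f^{S,\gamma_0}$, the vector $w$ is therefore the indicator of $S$ with probability at least $1-\alpha/2$. The standardised statistic then has mean at least $\gamma_0\sqrt{m/2}=2z$, so it exceeds $z$ with probability at least $1-\alpha/2$.

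(b) Compare a uniformly random $S$ with the panel in which every series changes at $\eta-1$. For the latter, $\{\eta\}$ is returned with probability at most $\alpha$. The two laws differ only at time $\eta$, and
$$1+\chi^2\le\{1+(e^{4\gamma^2}-1)/m\}^m\le1.05.$$
Their total variation distance is thus below $1/8$. Averaged over $S$, the probability of returning $\{\eta\}$ is at most $\alpha+1/8\le3/8$. $\square$
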